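# The Noise Tolerance of Spectrally-Normalized Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Neural Stochastic Contraction Metric (NSCM) is certified against noise through a bound on its second derivatives, computed from the spectral norms of its weights. We determine how much noise tolerance this bound loses when depth, width, and activations are unrestricted. Consider systems with $n\ge2$ states whose exact metric certifies a noise power equal to the contraction rate $\alpha$. As $\alpha\to0$, the best NSCM certifies $\alpha^{2n/(n+1)+o(1)}$ in the worst case, and a tanh NSCM at most $\alpha^{2-o(1)}$. For a sum of $k$ separately normalized networks, the exact exponent is $1+\frac{n-1}{k(n+1)}$. The proof combines a size-independent entropy bound with a matching construction from randomly bent ridge functions.

**Index Terms**—Machine learning, stochastic contraction, spectral normalization, approximation theory.

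## I. Introduction

White noise acts on a state-dependent contraction metric [2] through the metric's derivatives. In the NSCM framework of Tsukamoto, Chung, and Slotine [1], the contraction condition must therefore absorb the product of the noise power and the Lipschitz constant $L_m$ of the first derivatives. The metric is a neural network, and $L_m$ is bounded by Spectral Normalization (SN) [3]. Any slack in that bound reduces the noise that can be certified.

In this paper, we ask whether this slack can be trained away, given a network of unlimited size. It cannot, and we find the exact exponent of the loss. For the systems of Sec. II-B, Theorem 3 gives the following.

| Model of the metric | Worst-case certified noise power |
|---|---|
| Exact metric | at least $\alpha$ |
| One tanh network, as in [1] | at most $\alpha^{2-o(1)}$ |
| One network, best activations | $\alpha^{2n/(n+1)+o(1)}$ |
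| Sum of $k$ networks, best activations | $\alpha^{1+\frac{n-1}{k(n+1)}+o(1)}$ |

The reason is that a network with certificate $K$ can resolve the details of a general metric only over a window of length scales of ratio $K^{(n+1)/(n-1)}$. The metric may have relevant details at every scale between $1$ and $\alpha$, and $k$ networks provide $k$ windows. Sec. III shows that a window can be no wider, Sec. IV constructs networks that fill it, and Sec. V applies both results to the contraction condition.

*Related Work:* Layerwise bounds on second derivatives are developed in [1], [4], [5], which study how to compute and use them. For first derivatives, suitable layerwise constraints lose nothing: universality among 1-Lipschitz functions holds for GroupSort [6], residual [7], and ReLU networks [8]. Approximation rates under first-order norm constraints appear in [9], [10]. To our knowledge, the literature gives no rates under the second-order constraint of [1].

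Size-independent complexity bounds are known under Frobenius or $\ell_1$-type constraints [11], [12], and under spectral constraints for certain smooth activations [13]. See [14] for the entropy of deep variation spaces. Our entropy exponent $2n/(n+3)$ is the one Siegel and Xu [15] found for shallow ReLU networks. We obtain it at any depth from spectral norms alone.

Several ingredients are borrowed. The width estimate in Lemma 2 follows the peeling argument for residual networks [12]. Radon inversion for networks is used in [16], and encoding cells by digits follows [17]. Lemma 5 is in the spirit of averaging along random curves [18], although our curves must have nearly bounded curvature.

## II. Preliminaries

Fix integers $n\ge2$ and $k\ge1$, and put
$$p=\frac{2n}{n+3},\qquad \beta=\frac{n-1}{n+1}=\frac{n-2p}{n-p}.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\operatorname{sym}A=(A+A^T)/2$. Constants $c,C>0$ depend only on parameters declared fixed. The spectrum of a function is the support of its Fourier transform.

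The entropy $H(\mathcal A,\delta)$ is the logarithm of the least number of $\delta$-balls covering $\mathcal A$. The 1-Lipschitz functions on a $d$-dimensional unit ball that vanish at $0$ have uniform entropy at most $C\delta^{-d}$ [19].

### A. Networks and Their Spectral Certificates

A network is a map
$$\varphi=T_{L+1}\circ\sigma_L\circ T_L\circ\cdots\circ\sigma_1\circ T_1,\qquad T_\ell z=W_\ell z+b_\ell,\tag{1}$$
of any depth and width. Each $\sigma_\ell$ acts entrywise, and each neuron may have its own $C^2$ activation with $|\sigma'|,|\sigma''|\le1$. In a *tanh network*, all activations are $\tanh$.

Let $P_\ell=\|W_1\|\cdots\|W_\ell\|$. We say that $\varphi$ has *type* $(\Lambda,S)$ if $P_{L+1}\le\Lambda$ and $P_1+\dots+P_L\le S$. The chain rule then gives
$$\|\varphi_x\|\le\Lambda,\qquad\|\varphi_{x_ix_j}\|\le\Lambda S.\tag{2}$$
When all hidden weights have norm $C_{nn}$, these are the bounds of [1, Example 1].

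Equivalently, $\varphi/\Lambda$ has a *normal form*: a representation (1) with $\|W_\ell\|\le1$, with $|\sigma'|\le1$ and $|\sigma''|\le\kappa_\ell$ in layer $\ell$, and with positive $\kappa_\ell$ summing to at most $S$. To obtain it, normalize the weights and use the activations $\sigma(P_\ell t)/P_\ell$. To return, use the activations $\kappa_\ell\sigma(t/\kappa_\ell)$ and the weights $\kappa_\ell W_\ell/\kappa_{\ell-1}$, where $\kappa_0=1$ and $\kappa_{L+1}=\Lambda$. We call $(\kappa_1,\dots,\kappa_L)$ the *profile*.

**Lemma 1.** *Let $\varphi_i$ have type $(\Lambda_i,S_i)$ for $i\le m$.*

1. *The composition $\varphi_2\circ\varphi_1$ has type $(\Lambda_1\Lambda_2,S_1+\Lambda_1S_2)$.*
2. *The direct sum, acting on separate inputs, has type $(\max\Lambda_i,\sum S_i)$. If the $\varphi_i$ share a profile with sum $S$, it has type $(\max\Lambda_i,S)$ for every $m$.*
3. *On a common input, $(\varphi_1,\dots,\varphi_m)$ and $\sum\varphi_i$ have type $(m\max\Lambda_i,\sqrt m\sum S_i)$.*

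*Proof:* Part 1 is submultiplicativity. For part 2, run the normal forms one after another, with identity activations on idle blocks. If the profiles agree, run them simultaneously with block-diagonal weights. For part 3, copying the input and adding the outputs each have norm $\sqrt m$. ∎

### B. Certified Noise Tolerance

The stochastic contraction condition of [1, Theorem 1] is
$$\dot M+2\operatorname{sym}(Mf_x)+\gamma L_mI\preceq-2\alpha M.\tag{3}$$
Here $\dot M=\sum_if_iM_{x_i}$, and $L_m$ is a Lipschitz constant of every $M_{x_i}$. The *noise power* is $\gamma=(g_1^2+g_2^2)(\varepsilon+1/2)$, where $g_1,g_2$ bound the diffusion matrices and $\varepsilon$ is a design parameter. Our results concern the feasibility of (3).

Let $\mathcal F_\alpha$ consist of the smooth $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and $\|f_x\|\le2$ that admit a smooth metric satisfying
$$\tfrac12I\preceq M\preceq2I,\qquad L_m\le1,\qquad\dot M+2\operatorname{sym}(Mf_x)\preceq-4\alpha M.\tag{4}$$
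This exact metric satisfies (3) with $\gamma=\alpha$.

A *$k$-branch network* is a sum $\vartheta=\vartheta_1+\dots+\vartheta_k$ of networks of types $(\Lambda_i,S_i)$. Its *cost* is $K(\vartheta)=\sum_i\Lambda_i(\Lambda_i+S_i)$. An NSCM is a metric $\mathcal X=\mathcal Y^T\mathcal Y$, where $\vartheta(x)\in\mathbb R^{n(n+1)/2}$ lists the entries of the upper triangular matrix $\mathcal Y$. The model of [1] has $k=1$. Inserting (2) into [1, Proposition 1] gives the certified constant
$$\hat L_m=2\Big(\sum_i\Lambda_i\Big)^2+2\sup_{\mathbb B}\|\vartheta\|\sum_i\Lambda_iS_i.$$

The NSCM *certifies* $\gamma\ge0$ if, on the design region $\mathbb B$, it satisfies $\frac14I\preceq\mathcal X\preceq4I$ and (3) with $(\mathcal X,\hat L_m)$ in place of $(M,L_m)$. Since $\|\vartheta\|^2=\operatorname{tr}\mathcal X$, we then have $K(\vartheta)\le\hat L_m\le CK(\vartheta)$. Define
$$\Gamma_k(\alpha)=\inf_{f\in\mathcal F_\alpha}\sup\{\gamma:\text{some $k$-branch NSCM certifies }\gamma\},$$
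with $\sup\emptyset=0$. Define $\Gamma_k^{\tanh}(\alpha)$ likewise using tanh branches.

## III. Entropy of Spectrally-Normalized Networks

### A. Nearly Linear Networks

Let $\nu\in(0,1)$ be a small constant depending only on $n$, and put $s_0=\nu^2/(n+1)$. Call a scalar network *flat* if it has type $(1,s_0)$ and vanishes at $0$. We first study flat networks on $Q=[0,1]^n$. The constants in Lemmas 2 and 3 are uniform in small $\nu$.

Given $\epsilon\in(0,1]$, choose a power of $1/4$ with $h\asymp\epsilon^{2/(n+3)}$, and a power of $1/2$ with $h_0\asymp\epsilon$ and $h_0\le h$. Let $\pi$ be the average of the uniform probability measures on the three grids $t\mathbb Z^n\cap Q$, $t\in\{\sqrt h,h,h_0\}$. In this subsection entropy is taken in $L^2(\pi)$, and $\lessapprox$ hides a factor $C\log^C(2/\epsilon)$.

For $t\in\{\sqrt h,h\}$, let $I_t$ be multilinear interpolation from the $t$-grid, and let $E_t=I_t-\mathrm{Id}$. The operator $I_t$ is positive and reproduces affine functions. Its norm on $L^2(\pi)$ is at most $C$, because on finer grids it is controlled by the values on the $t$-grid, and on the other grids it is the identity.

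Let $\mathsf w(\mathcal A)=\mathbb E\sup_{z\in\mathcal A}\langle G,z\rangle$, where $G$ is a standard Gaussian vector in $L^2(\pi)$. Let $\mathsf s(\mathcal A)=\sup_\delta\delta\sqrt{H(\mathcal A,\delta)}$. The width $\mathsf w$ is additive under Minkowski sums, unchanged by convex hulls, and nonincreasing under 1-Lipschitz maps [20, Ch. 7]. The two-sided Sudakov inequality [20, Theorem 8.1.13] gives
$$c\,\mathsf s(\mathcal A)\le\mathsf w(\mathcal A)\le C\log(\dim L^2(\pi))\,\mathsf s(\mathcal A)\lessapprox\mathsf s(\mathcal A).\tag{5}$$

Put a flat network in normal form, and translate its activations so that all signals vanish at $x=0$. Write the activation of neuron $j$ as $d_jt+\rho_j(t)$, with $\rho_j(0)=\rho_j'(0)=0$, and let $\kappa_j$ be the profile entry of its layer. Counting the output as a neuron, every pre-activation has the form
$$z_i=\omega_i^Tx+\sum_jc_{ij}\rho_j(z_j),\tag{6}$$
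where $j$ runs over earlier layers.

The coefficients from layer $\ell'$ to layer $\ell$ form the matrix $V_{\ell\ell'}=W_\ell D_{\ell-1}\cdots D_{\ell'+1}W_{\ell'+1}$, where $D_\ell=\operatorname{diag}(d_j)$. The $\omega_i^T$ are the rows of $V_{\ell0}$. All these matrices have norm at most one.

**Lemma 2.** *After discarding identically zero neurons, there are $0<a_i\le\sqrt2$ with the following properties. Put $\mu_j=\kappa_ja_j^2$, $\bar z_j=z_j/a_j$, and $\psi_j(t)=\rho_j(a_jt)/\mu_j$. Then $|\psi_j''|\le1$ and*
$$\sum_j\mu_j\le\nu^2,\qquad\sum_j|c_{ij}|\kappa_ja_j\le\nu.\tag{7}$$
*Every $\bar z_i$ is 2-Lipschitz on $Q$. The set $\mathcal Z$ consisting of $0$ and all $\pm\bar z_i$, from all flat networks, has $\mathsf w(\mathcal Z)\le C$.*

*Proof:* Define recursively
$$a_i^2=\|\omega_i\|^2+\sum_j\mu_jc_{ij}^2.$$
By induction, $a_i=0$ implies $z_i=0$. If the masses $\mu_j$ before layer $\ell$ sum to at most one, the bounds on $V$ give $a_i^2\le2$ in that layer and $\sum_{i\in\ell}a_i^2\le n+1$. Hence the total mass is at most $(n+1)s_0=\nu^2$. Cauchy–Schwarz within each layer gives the second part of (7).

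Cauchy–Schwarz also gives $\sum_j|c_{ij}|\mu_j\le\nu a_i$. Thus $\bar z_i$ is a 1-Lipschitz linear function plus a combination of earlier $\psi_j(\bar z_j)$ whose coefficients have $\ell_1$-norm at most $\nu$. By induction, its Lipschitz constant is at most $1+4\sqrt n\,\nu\le2$.

For $|u|\le2\sqrt n$, Taylor's formula reads
$$\psi_j(u)=\int_0^{2\sqrt n}\big[\psi_j''(b)(u-b)_++\psi_j''(-b)(-u-b)_+\big]db.$$
The properties of $\mathsf w$ now give $\mathsf w(\mathcal Z)\le C+C\nu(\mathsf w(\mathcal Z)+1)$. This width is finite because $\mathcal Z$ is bounded in a finite-dimensional space. Taking $\nu$ small completes the proof. ∎

**Lemma 3.** *Let $t\in\{\sqrt h,h\}$ and $B\ge\sqrt t$. Let $\mathcal A$ be the set of all $z_i$ in some family of flat networks. If $H(\mathcal A,\delta)\le B^2/\delta^2$ for $\delta\le t$, then $\mathsf w(E_t\mathcal A)\lessapprox tB$.*

*Proof:* Put $q_j(u)=\psi_j'(u/a_j)$ and
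$$r_j(u,v)=\int_u^v\big(q_j(s)-q_j(u)\big)ds,\qquad R_j(x)=I_t\big[r_j(z_j(x),z_j(\cdot))\big](x).$$
Applying $E_t$ to (6) yields
$$E_tz_i=\sum_jc_{ij}\kappa_ja_j\big(\psi_j'(\bar z_j)E_tz_j+R_j\big).$$
Let $\mathcal Q$ collect the functions $\psi_j'(\bar z_j)$ of the family, and let $\mathcal R$ collect $0$ and the $\pm R_j$. Iterating and using (7), we obtain
$$E_t\mathcal A\subset\sum_{m\ge0}\nu^{m+1}\operatorname{conv}(\mathcal Q^m\mathcal R),\tag{8}$$
where products are pointwise.

Members of $\mathcal Q$ are bounded by $C$. Covering $\psi_j'$ and $\bar z_j$ separately gives $\mathsf s(\mathcal Q)\le C$, by Lemma 2 and (5).

Since $z_j$ is $2a_j$-Lipschitz, $|R_j|\le Ca_jt^2$. To cover $\mathcal R$ at radius $Ct\delta$, with $\delta\le t$, replace $R_j$ by zero if $a_j\le\delta$. Group the other neurons by the power of two $a$ with $a/2<a_j\le a$. There are $O(\log(2/\delta))$ groups, and within each we cover $q_j$ and $z_j$:

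- The $q_j$ are $(2/a)$-Lipschitz on an interval of length $Ca$, so their uniform $\delta$-entropy is at most $C/\delta$. Changing $q_j$ by $\delta$ changes $R_j$ by at most $Ct\delta$.
- Both partial derivatives of $r_j$ are bounded by $Ct$ on the convex set $|u-v|\le Cat$. Replacing $z_j$ by another $z'$ from the group thus changes $R_j$ pointwise by at most $Ct(|z_j-z'|+I_t|z_j-z'|)$.

Hence $H(\mathcal R,Ct\delta)\le C/\delta+B^2/\delta^2\le CB^2/\delta^2$. At radii above $Ct^2$ the entropy is zero, so $\mathsf s(\mathcal R)\le CtB$.

Covering the factors separately gives $\mathsf s(\mathcal Q^m\mathcal R)\le C^{m+1}(t^2+tB)$. For small $\nu$, (5) and (8) give a convergent geometric series, which proves the claim. ∎

The set $\mathcal P$ of all $z_i$ from all flat networks lies in $\sqrt2\operatorname{conv}\mathcal Z$. Lemma 3 therefore applies to it with $B=C$, and
$$\mathsf w(E_{\sqrt h}\mathcal P)\lessapprox\sqrt h.\tag{9}$$
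The sharp exponent needs a smaller $B$. We obtain it by showing that all pre-activations of a single network lie near one thin ellipsoid.

**Lemma 4.** *The flat networks can be divided into $N$ families, with $\log N\lessapprox h^{-n}$, such that in each family $H(\mathcal A,\delta)\lessapprox h/\delta^2$ for $\delta\le h$.*

*Proof:* The range of $I_{\sqrt h}$ has dimension $D\asymp h^{-n/2}$. Put $\varrho=\sqrt{h/D}$ and $q=\lceil\log_2(1/\varrho)\rceil$. By (6),
$$I_{\sqrt h}z_i=\omega_i^Tx+\sum_jc_{ij}\mu_jG_j,\qquad G_j=I_{\sqrt h}\psi_j(\bar z_j),\qquad|G_j|\le C.$$

Assign the hidden neurons consecutive half-open intervals $J_j\subset[0,1)$ of lengths $\mu_j$, in the order of their layers $\ell(j)$. The neurons before any given layer fill an initial interval. Up to a remainder of length at most $\varrho$, this is a disjoint union of at most $q+1$ dyadic intervals of length at least $2^{-q}$.

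For such a dyadic interval $J$, let $m$ be the last layer meeting it, and define
$$T_Ju=\sum_j|J_j\cap J|\,\langle u,U_{m\ell(j)}e_j\rangle\,G_j,$$
where $U_{mm}=I$ and $U_{m\ell'}=D_mV_{m\ell'}$ for $\ell'<m$. The nuclear norm of $T_J$, the sum of its singular values, is at most $C|J|$. For a neuron $i$ in a layer $\ell>m$ we have $V_{\ell\ell'}=V_{\ell m}U_{m\ell'}$. The contribution of $J$ to $I_{\sqrt h}z_i$ is therefore $T_JV_{\ell m}^Te_i$, the image of a vector of norm at most one.

Concatenate all the $T_J$ and the map $\omega\mapsto\omega^Tx$, and multiply by $\sqrt{q+2}$. The image of the unit ball is an ellipsoid whose semi-axes sum to at most $A=Cq^{3/2}$. Every $I_{\sqrt h}z_i$ of the network lies within $C\varrho$ of it.

Discard the semi-axes shorter than $\varrho$. What remains is described by a $D\times\lceil A/\varrho\rceil$ matrix of nuclear norm at most $A$. Classify networks by the nearest point of a $\varrho$-net of this nuclear ball. The volume bound gives
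$$\log N\lessapprox D/\varrho\le Ch^{-3n/4-1/2}\le Ch^{-n},$$
where we used $n\ge2$.

In one family, $\mathcal A$ lies in the sum of a fixed ellipsoid, a $D$-dimensional ball of radius $C\varrho$, and $-E_{\sqrt h}\mathcal P$. The ellipsoid has at most $A/\delta$ semi-axes longer than $\delta$. Its entropy is thus at most $C(A/\delta)\log(CA/\delta)\lessapprox h/\delta^2$ for $\delta\le h$. The other two sets have width $\lessapprox\sqrt h$, by the choice of $\varrho$ and by (9), so (5) gives them the same entropy bound. ∎

### B. General Networks

**Theorem 1.** *Let $S\ge1$ and $0<\epsilon\le1$. In $L^2(\mathbb B)$, the scalar networks of type $(1,S)$ that vanish at $0$ have $\epsilon$-entropy at most*
$$CS^n\big(1+(S\epsilon)^{-p}\big)\log^C(2S/\epsilon).$$
*For tanh networks, the term $(S\epsilon)^{-p}$ can be omitted.*

*Proof:* First let $\varphi$ be flat, and write $\varphi=I_h\varphi-E_h\varphi$. The first term ranges over a bounded set of dimension $O(h^{-n})$. Within each family of Lemma 4, Lemma 3 shows that the second ranges over a set of width $\lessapprox h^{3/2}$. The flat networks therefore have entropy
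$$\lessapprox h^{-n}+h^3/\epsilon^2\asymp\epsilon^{-p}.$$
They are 1-Lipschitz and $h_0\asymp\epsilon$, so this bound also holds in $L^2(Q)$.

In general, cover $\mathbb B$ by $CS^n$ cubes $x_0+rQ$ with $r=s_0/S$. The network $y\mapsto(\varphi(x_0+ry)-\varphi(x_0))/r$ is flat. On each cube, cover this network at radius $\min(1,cS\epsilon)$ and the number $\varphi(x_0)$ at radius $c\epsilon$. This proves the first claim.

For tanh networks, use $|\tanh'w|\le\cos^{-2}(\operatorname{Im}w)\le e^{|\operatorname{Im}w|}$ for $|\operatorname{Im}w|\le1/2$. Let $\|y\|\le1/(4S)$. By induction, replacing $x$ by $x+iy$ moves the pre-activations of layer $\ell$ by at most $2P_\ell\|y\|$, since the slopes contribute a factor at most $\exp(2S\|y\|)<2$. So $\varphi$ is holomorphic and bounded by $C$ within distance $1/(4S)$ of $\mathbb B$. On each cube of side $c/S$, it is within $c\epsilon$ of a polynomial of degree $C\log(2/\epsilon)$. Covering these polynomials proves the second claim. ∎

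The next proposition says that $k$ cheap branches cannot serve $k+1$ widely separated scales. From now on $h>0$ is a small free parameter, and
$$t_l=h^{l/k},\qquad l=0,\dots,k.$$

**Proposition 1.** *Fix $c_0>0$ and an output dimension. For each $l=1,\dots,k$, suppose we are given at least $\exp(c_0t_l^{-n})$ sets of functions, possibly empty, at mutual $L^2(\mathbb B)$-distance at least $c_0t_l^2$. For small $h$, one can select one set for each $l$ so that every $k$-branch network lying in all selected sets, with $\|\vartheta(0)\|\le1/c_0$ and $\sum_i\Lambda_i\ge c_0$, satisfies*
$$K(\vartheta)\ge h^{-\beta/k}\log^{-C}(1/h).$$
*For tanh branches, the same holds with $\beta$ replaced by $1$.*

*Proof:* Let $K=Xh^{-\beta/k}$, where $X$ is a large negative power of $\log(1/h)$, and let $c_1\le c_0/k$ be small. Let $\mathcal C_l$ consist of the networks with $\|\vartheta(0)\|\le1/c_0$, cost at most $K$, and no $\Lambda_i$ in the interval $(c_1t_l,c_1t_{l-1})$. We cover $\vartheta(0)$ and each coordinate of $\vartheta_i-\vartheta_i(0)$ at radius $ct_l^2$. The value $\vartheta(0)$ contributes entropy $O(\log(1/h))$.

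If $\Lambda_i\le c_1t_l$, the Lipschitz bound gives entropy at most $C(c_1/t_l)^n$, with $C$ independent of $c_1$.

Otherwise $c_1t_{l-1}\le\Lambda_i\le\sqrt K$. Round $\Lambda_i$ up to a power of two $\Lambda$, for which there are $O(\log(1/h))$ choices. The branch has type $(\Lambda,S)$ with $S=2K/\Lambda\in[1,CK/t_{l-1}]$. Up to logarithms, Theorem 1 bounds its entropy by
$$S^n+S^{n-2p}(K/t_l^2)^p\le Ct_l^{-n}(X^n+X^{n-p}).$$

Choose $c_1$ first, and then the power in $X$. Then fewer than $\exp(c_0t_l^{-n})$ balls of radius $c_0t_l^2/3$ cover $\mathcal C_l$. Each ball meets at most one of the given sets, so we may select a set that misses $\mathcal C_l$.

A network as in the statement with cost at most $K$ would have a branch in each of the $k$ disjoint intervals $(c_1t_l,c_1t_{l-1})$. These would be all its branches, so $\sum_i\Lambda_i<kc_1\le c_0$, a contradiction. For tanh branches only the term $S^n$ occurs, and we take $K=Xh^{-1/k}$. ∎

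## IV. Construction of Optimal Networks

Fix a small $\eta>0$, and let $h$ be sufficiently small. In this section $A\lesssim B$ means $A\le Ch^{-b\eta}B$, where $C$ may depend on $\eta$ but $b$ depends only on $n$. For types, this notation applies to both entries. Let $Q_0=[1/8,7/8]^n$.

### A. Randomly Bent Ridge Functions

We build functions from ridges by Radon inversion. The Radon transform can have peaks on particular hyperplanes, and these would increase the certificate. Bending the hyperplanes at random removes them.

Let $\lambda\ge1$ be a power of $4$. Take a smooth $b$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Define
$$\zeta(x)=\sum_I\big(|I|^2u_I+|I|v_I(x-x_I)\big)\,b\Big(\frac{x-x_I}{|I|}\Big).\tag{10}$$
The sum is over dyadic $I\subset[0,1]$ with $|I|\ge\lambda^{-1/2}$, and $x_I$ is the center of $I$. The variables $u_I,v_I$ are independent. Their common density is a fixed Schwartz function with spectrum in $(-1,1)$.

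**Lemma 5.** *Let $g:[0,1]\times\mathbb R\to[-1,1]$ be continuous, and suppose each $g(x,\cdot)$ has compact spectrum in $\{|\xi|\ge\lambda\}$. For every integer $q\ge1$,*
$$\mathbb E\Big|\int_0^1g(x,\zeta(x))\,dx\Big|^{2q}\le C_q\Big(\frac{\log2\lambda}{\lambda}\Big)^q.$$

*Proof:* List the intervals of length $\ell=\lambda^{-1/2}$ from left to right as $I_1,I_2,\dots$, and let $R_j$ be the integral over $I_j$. Condition on all variables except the $u_{I_j}$ with $j$ even. The even-indexed $R_j$ are then independent. They are centered because $u\mapsto g(x,y+u/\lambda)$ has spectrum outside $(-1,1)$. The same holds for odd $j$. The Marcinkiewicz–Zygmund inequality therefore gives
$$\mathbb E\Big|\sum_jR_j\Big|^{2q}\le C_q\,\mathbb E\Big(\sum_jR_j^2\Big)^q.$$

Let $\mathcal G_i$ be generated by the variables whose cutoff in (10) has support meeting $I_1\cup\dots\cup I_i$. Then $R_i$ is $\mathcal G_i$-measurable. For $j\ge i+3$, take the dyadic $I\supset I_j$ whose length $\rho$ lies in $((j-i-1)\ell/4,(j-i-1)\ell/2]$. The pair $(u_I,v_I)$ is not among the generators of $\mathcal G_i$.

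Fix all other variables, and let $x,x'\in I_j$. As a function of $(u_I,v_I)$, the product $g(x,\zeta(x))g(x',\zeta(x'))$ has its spectrum among the points
$$\big(\rho^2(\xi+\xi'),\ \rho\xi(x-x')+\rho(\xi+\xi')(x'-x_I)\big),\qquad|\xi|,|\xi'|\ge\lambda.$$
These avoid $(-1,1)^2$ when $|x-x'|>2/(\lambda\rho)$, so the expectation of the product then vanishes. Hence
$$\mathbb E[R_j^2\mid\mathcal G_i]\le\frac{4\ell}{\lambda\rho}\le\frac{C}{\lambda(j-i)}.$$

Also $R_j^2\le1/\lambda$ for all $j$. Thus $\mathbb E[\sum_{j\ge i}R_j^2\mid\mathcal G_i]\le A:=C\lambda^{-1}\log2\lambda$ for every $i$. Expanding the $q$th power, ordering the indices, and conditioning successively gives $\mathbb E(\sum_jR_j^2)^q\le q!A^q$. ∎

**Lemma 6.** *Let $1\le\lambda\le C/h$. Suppose $g:\mathbb R^n\to[-1,1]$ has spectrum in $\{|\xi_i|\ge2\lambda,\ \|\xi\|\le C\lambda\}$ for some $i$. Then a network of type $\lesssim(\lambda^{(n+3)/2},1)$ approximates $g$ within $Ch^8$ on $Q_0$. Its type and profile can be chosen independently of $g$.*

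*Proof:* We may assume that $i=n$ and that $\lambda$ is a power of $4$. Write $y=(y',y_n)$. Multiply $g$ by a smooth cutoff in $y'$, supported in $(0,1)^{n-1}$ and equal to $1$ on $Q_0$. Multiply it also by $\phi(h^8y_n)$, where $\phi$ is Schwartz, $|\phi|\le\phi(0)=1$, and $\phi$ has spectrum in $[-1,1]$. The result $g_0$ is Schwartz and within $Ch^8$ of $g$ on $Q_0$. Its spectrum in $y_n$ lies in $\lambda\le|\xi_n|\le C\lambda$.

*Step 1: Bending.* For $i=1,\dots,n-1$ and $|a_i|\le1/h$, define
$$g_i(y_{i+1},\dots,y_{n-1},t)=\int_0^1g_{i-1}\big(y_i,\dots,y_{n-1},\,t+a_iy_i+\zeta_i(y_i)\big)dy_i.$$
We choose each $\zeta_i$ in turn as a realization of (10). With probability at least $3/4$, all its coefficients are $\lesssim1$. On this event, $g_i$ is $h^{-O(1)}$-Lipschitz in all its variables, including the $a_j$, and is at most $\lambda^{-n}$ for $|t|\ge h^{-O(1)}$. Its supremum is thus determined within $\lambda^{-n}$ by a fixed net of $h^{-O(1)}$ points.

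The spectral condition in $t$ is preserved at each step. Lemma 5 with large $q$ and a union bound therefore give a realization for which the uniform bound improves by a factor $\lesssim\lambda^{-1/2}$.

Put $\zeta(y')=\sum_i\zeta_i(y_i)$ and $\tilde g(v)=g_0(v',v_n+\zeta(v'))$. After $n-1$ steps,
$$R_a(t):=\int\tilde g(v',t+a^Tv')\,dv'\quad\text{satisfies}\quad|R_a(t)|\lesssim\lambda^{-(n-1)/2}\tag{11}$$
for all $t$ and all $\|a\|_\infty\le1/h$. Since $\|\zeta_i\|_{C^2}\lesssim1$, the map $y\mapsto v=(y',y_n-\zeta(y'))$ has type $\lesssim(1,1)$.

*Step 2: Ridge expansion.* Fourier inversion gives
$$\tilde g(v)=(2\pi)^{1-n}\int_{\mathbb R^{n-1}}\big(|D_t|^{n-1}R_a\big)(v_n-a^Tv')\,da.$$
On the spectrum of $R_a$, the multiplier $|D_t|^{n-1}$ is convolution with $\lambda^n\chi(\lambda\,\cdot)$, for a fixed $\chi$ with $\hat\chi\in C_c^\infty$. Hence $|D_t|^{n-1}R_a$ is entire, and it is bounded by $C\lambda^{n-1}\sup|R_a|$ on the strip $|\operatorname{Im}t|\le2/\lambda$.

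By (10), there is $\Xi\lesssim1$ such that the $m$th derivatives of $\tilde g$ are bounded by $C_m(\Xi\lambda)^m$ for all $m$. Inside the integral (11), integration by parts replaces $\partial_n$ by $-a_i^{-1}\partial_i$. Each antiderivative in $v_n$ gains a factor $C/\lambda$. Consequently $|R_a|\le C_m(\Xi/\|a\|)^m$.

Restricting to $\|a\|_\infty\le\Xi h^{-\eta}$ thus costs $O(h^8)$. A sufficiently fine Riemann sum gives
$$\tilde g(v)=\frac1N\sum_{j=1}^N\psi_j(w_j^Tv)+O(h^8),\qquad v'\in[0,1]^{n-1}.\tag{12}$$
Here $N$ is independent of $g$, $e_n^Tw_j=1$, and $\|w_j\|\le A\lesssim1$. On the strip, $|\psi_j|\le B\lesssim\lambda^{(n-1)/2}$.

*Step 3: Summation in depth.* Let $\Phi^\tau$ be the composition of the $N$ maps
$$v\mapsto v+\frac\tau Nw_j\psi_j(w_j^Tv),$$
and put $\tau_0=(A^3B\lambda^2)^{-1}$. In a suitable orthonormal basis, each map is an activation acting on one coordinate. For $0\le\tau\le\tau_0$, Cauchy's estimates show that it has type $(1+1/N,1/N)$. By Lemma 1, $\Phi^\tau$ has type $(e,e)$.

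For real $v$ and complex $|\tau|\le\tau_0$, the total displacement is at most $(A\lambda)^{-2}$, and by induction all arguments stay in the strip. So $F(\tau)=e_n^T(\Phi^\tau(v)-v)$ is holomorphic and bounded by $1$. Moreover, $F(0)=0$ and $F'(0)$ is the sum in (12).

Choose $c_1,\dots,c_q$ with $\sum_jc_jj=1$ and $\sum_jc_jj^m=0$ for $2\le m\le q$. For $\tau=h^\eta\tau_0$,
$$\tau^{-1}\sum_{j=1}^qc_jF(j\tau)=F'(0)+O(\tau^{-1}h^{\eta q}).$$
The error is $O(h^8)$ for large $q=q(n,\eta)$. As a function of $y$, the left side is a network of type $\lesssim(\tau^{-1},1)\lesssim(\lambda^{(n+3)/2},1)$. None of the bounds used depends on $g$, so neither does the profile. ∎

### B. Routing Between Cells

The next lemma runs a different network on each of many cells at nearly the cost of one. Fix a smooth $\varpi_1\ge0$ supported in $[1/8,7/8]$ with $\sum_{j\in\mathbb Z}\varpi_1(t-j/2)=1$. Put $\varpi(y)=\prod_i\varpi_1(y_i)$.

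**Lemma 7.** *Let $R\le C/h$. For $a\in\{0,\dots,R\}^n$, let $\varphi_a$ be scalar networks of type $(1,S)$ with a common profile and $|\varphi_a|\le1$ on $Q_0$. Then some network of type $\lesssim(1,1+S)$ equals $\varpi(y-a)\varphi_a(y-a)$ on every cell $a+[0,1]^n$.*

*Proof:* Let $D\asymp h^{-\eta}$ be a power of two, and let $\mathsf H$ be a $D\times D$ Hadamard matrix. Write the coordinates of $a$ in base $D$. This gives digits $d_1,\dots,d_J$ with $J\le C$.

Suppose $A$ has $m$ rows and $\|A\|\le C\sqrt m$, and $\sigma$ acts entrywise with bounded first and second derivatives. Then $v\mapsto m^{-1/2}\sigma(Av)$ has type $(C,C\sqrt m)$. This yields three gates of type $(C,CD)$.

- *Read a digit.* Feed the relevant $y_i$ to $D$ activations. Choose the $j$th to equal $\mathsf H_{jd}$ on each interval $a_i+[1/8,7/8]$ whose digit is $d$. This gives $D^{-1/2}\mathsf He_d$, and an orthogonal map then gives $e_d$.
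- *Multiply.* Let $u,v\in\mathbb R^D$ have $\ell_1$-norm at most one. Square the $2D^2$ bounded numbers $(\mathsf Hu)_i\pm(\mathsf Hv)_j$ and subtract in pairs. This gives $D^{-1}\mathsf Hu\otimes\mathsf Hv$, and an orthogonal map then gives $u\otimes v$.
- *Merge.* Let $\sigma(0)=0$ and $\sigma(t)=|t|$ for $1\le|t|\le3$. The map $v\mapsto D^{-1}\sum_j\sigma((\mathsf Hv)_j)$ sends $0$ to $0$, and sends $te_d$ to $t$ for $t\in[1,3]$.

For $y\in a+Q_0$, form the record $(e_{d_1},\dots,e_{d_J},y-a,1)$, using periodic activations for $y-a$. Place it at the root of a $D$-ary tree. At level $j$, every node multiplies each digit field and each scalar of its record by its $j$th field. This passes the record to child $d_j$ and zero to the other children. A zero record produces only zeros. The nodes of a level are identical and act on separate inputs, so by Lemma 1 the whole level has type $(C,CD)$.

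Let $(u,s)$ be the last two fields at leaf $a$. This leaf computes
$$\varphi_a(u)-\varphi_a(0)+s(\varphi_a(0)+2).$$
Unused leaves output zero. The common profile gives this stage type $(C,CS)$. The active leaf outputs $\varphi_a(y-a)+2\in[1,3]$, and all others output zero. Apply $J$ levels of merging and subtract $2$.

The result has type $(C,C(D+S))$ and equals $\varphi_a(y-a)$ on $a+Q_0$. Being $C$-Lipschitz, it is bounded by $C$ on all the cells. Finally, multiply it by the $n$ periodic factors $\varpi_1(y_i\bmod1)$. Each product of bounded scalars has type $(C,C)$. ∎

**Theorem 2.** *Let $\eta>0$ and $\|\theta\|_{C^2(\mathbb R^n)}\le1$. For small $h$, there is a $k$-branch network such that, on $\mathbb B$,*
$$|\vartheta-\theta|\le Ch^2,\qquad\|\nabla\vartheta-\nabla\theta\|\le Ch,\qquad K(\vartheta)\le Ch^{-\beta/k-\eta}.$$

*Proof:* Cut $\theta$ off between $\mathbb B$ and $2\mathbb B$, and replace it by $\sum_m(-1)^m\theta(x-4me_1)$. This leaves it unchanged on $\mathbb B$ and moves its spectrum into $|\xi_1|\ge\pi/4$. A smooth decomposition into dyadic shells and cones gives $\theta=\sum_{j\ge0}\sum_{i\le n}\theta_{ji}$. Here $|\theta_{ji}|\le C4^{-j}$, and $\theta_{ji}$ has spectrum in $\{|\xi_i|\ge c2^j,\ \|\xi\|\le C2^j\}$. Dropping the terms with $2^{-j}\le h$ costs $Ch^2$ in value and $Ch$ in gradient.

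Put $K=h^{-\beta/k}$. Branch $l$ receives the terms with $t_l<2^{-j}\le t_{l-1}$. For these, set
$$r=t_{l-1}/K,\qquad r_j=C\max(2^{-j},r).$$
Every translate of $y\mapsto c4^j\theta_{ji}(r_jy)$ satisfies the hypotheses of Lemma 6 with $\lambda\asymp2^jr_j$. Divide the resulting networks by a common factor $\lesssim\lambda^{(n+3)/2}$ so that Lemma 7 applies. Apply it on each of the $2^n$ lattices shifted by $\{0,1/2\}^n$, add the results, and undo the scalings. This approximates $\theta_{ji}$ within $Ch^8$ on $\mathbb B$, with type
$$\lesssim\big(4^{-j}\lambda^{(n+3)/2}/r_j,\ 1/r_j\big)\asymp\big(r_j\lambda^{(n-1)/2},\ 1/r_j\big).$$

If $2^{-j}\ge r$, then $\lambda\le C$ and $r_j\le Ct_{l-1}$. Otherwise $r_j=Cr$ and $\lambda\le Cr/t_l=CK^{2/(n-1)}$. In both cases the type is $\lesssim(t_{l-1},K/t_{l-1})$. The same holds for the sum of the $O(\log(1/h))$ terms in the branch. Thus $K(\vartheta)\lesssim K$.

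The difference between $\vartheta$ and the truncated series is $O(h^7)$, and its second derivatives are $O(h^{-2})$. By interpolation, its gradient is $O(h^2)$. Renaming $\eta$ completes the proof. ∎

**Corollary 1.** *For $k$-branch networks, as $K\to\infty$,*
$$\sup_{\|\theta\|_{C^2}\le1}\ \inf_{K(\vartheta)\le K}\ \sup_{\mathbb B}|\vartheta-\theta|=K^{-2k(n+1)/(n-1)+o(1)}.$$

*Proof:* Theorem 2 gives the upper bound. For the lower bound, fix disjoint balls $B_0,\dots,B_k\subset\mathbb B$ and put a fixed bump on $B_0$. On $B_l$, $l\ge1$, put a subset of $\asymp t_l^{-n}$ disjoint bumps of width $t_l$ and height $ct_l^2$. The Varshamov–Gilbert bound provides $\exp(ct_l^{-n})$ subsets that differ pairwise in at least $ct_l^{-n}$ places. Associate with each subset the functions uniformly within $c't_l^2$ of it on $B_l$, for small $c'$. Proposition 1 then selects a target whose approximation within $c'h^2$ requires cost at least $h^{-\beta/k+o(1)}$. ∎

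## V. Worst-Case Noise Tolerance

An NSCM need not approximate any prescribed metric, since it only has to satisfy (3). To limit its tolerance, we use lightly damped rotations, for which (3) determines enough of $\det\mathcal X$.

**Theorem 3.** *For every $\eta>0$ and all sufficiently small $\alpha$,*
$$c\,\alpha^{1+\beta/k+\eta}\le\Gamma_k(\alpha)\le\alpha^{1+\beta/k}\log^C(1/\alpha),\qquad\beta=\frac{n-1}{n+1}.$$
*Moreover, $\Gamma_k^{\tanh}(\alpha)\le\alpha^{1+1/k}\log^C(1/\alpha)$.*

*Proof:* *Step 1: Attainability.* Let $f,M$ satisfy (4). Bounds on $M$ and its second derivatives also bound its first derivatives, so its Cholesky factor has $C^2$-norm at most $C$. Apply Theorem 2 to each entry with $h=c\alpha$, and stack the corresponding branches, which have matching types. The resulting $\mathcal X$ is within $Ch$ of $M$ in $C^1(\mathbb B)$.

By (4), $\dot M+2\operatorname{sym}(Mf_x)+2\alpha M\preceq-\alpha I$. For small $c$, the same expression for $\mathcal X$ is at most $-\alpha I/2$. So $\mathcal X$ certifies $\gamma=\alpha/(2\hat L_m)\ge c\alpha^{1+\beta/k+\eta}$.

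*Step 2: Hard systems.* Let
$$f^*(x)=(-x_2,x_1,0,\dots,0)^T-2\alpha x.$$
Fix disjoint balls $B_0,\dots,B_k$ within distance $1/8$ of $-e_2/2$. On these balls $f_1^*\ge1/4$. Put $h=C_1\alpha$, with $C_1$ a large constant chosen below.

For $l\ge1$, pack $B_l$ with $\asymp t_l^{-n}$ disjoint balls of radius $t_l$ and centers $x_{lj}$. Fix nonzero smooth functions $\phi_0$ and $b$, supported inside $B_0$ and $\mathbb B$ respectively. For patterns $s_{lj}\in\{0,1\}$, define
$$\phi=c_1\Big(\phi_0+\sum_{l,j}s_{lj}\,t_l^3\,b\Big(\frac{x-x_{lj}}{t_l}\Big)\Big),\qquad\Phi(x)=x+\phi(x)e_1,$$
$$f=\Phi_x^{-1}f^*(\Phi),\qquad M=\Phi_x^T\Phi_x.$$

Then $\|\phi\|_{C^3}\le Cc_1$ and $\dot M+2\operatorname{sym}(Mf_x)=-4\alpha M$. Thus $f\in\mathcal F_\alpha$ for a small fixed $c_1$. Multiplying the last identity by $M^{-1}/2$ and taking the trace gives
$$f\cdot\nabla w+\operatorname{div}f=-2n\alpha,\qquad w=\log(1+\phi_{x_1}).\tag{13}$$

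*Step 3: Consequences of certification.* Suppose $\mathcal X$ certifies $\gamma$, and put $u=\frac12\log\det\mathcal X$. Then $|u|\le C$ and $\|\nabla u\|\le C\sum_i\Lambda_i$. The same trace operation on (3) gives
$$\operatorname{div}(e^uf)\le-c\gamma\hat L_m\le0.$$
On $\partial\mathbb B$ we have $f=f^*$, whose normal component is $-2\alpha$. The divergence theorem therefore yields $\|\operatorname{div}(e^uf)\|_{L^1(\mathbb B)}\le C\alpha$. With (13), we get
$$\gamma\hat L_m\le C\alpha,\qquad\|f\cdot\nabla(u-w)\|_{L^1(\mathbb B)}\le C\alpha.\tag{14}$$
It remains to choose patterns that force $\hat L_m$ to be large. We may assume $\hat L_m\le h^{-1/k}$, since otherwise (14) gives both upper bounds.

On $B_0$, the function $f\cdot\nabla w$ does not depend on the patterns, and its limit as $\alpha\to0$ is not identically zero. Otherwise $w$ would be constant along the limiting trajectories, all of which leave $B_0$, and this would force $\phi_0=0$. So (14) implies $\sum_i\Lambda_i\ge c$.

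On $B_l$ with $l\ge1$, we have $\|f-f^*\|\le Ct_l^2$ and $\|\nabla(u-w)\|\le Ch^{-1/(2k)}\le Ct_l^{-1/2}$. Since $t_l\ge h=C_1\alpha$,
$$\|f^*\cdot\nabla(u-w)\|_{L^1(B_l)}\le C\alpha+Ct_l^{3/2}\le c_2t_l\tag{15}$$
for any prescribed $c_2>0$, once $C_1$ is large and $\alpha$ is small.

*Step 4: Separation.* Fix $l\ge1$ and write $t=t_l$. Choose $\exp(ct^{-n})$ patterns on $B_l$ that differ pairwise in at least $ct^{-n}$ places. Associate with each the set of all $\vartheta\in C^1$ for which $\frac14I\preceq\mathcal X\preceq4I$ on $\mathbb B$ and the left side of (15) is at most $c_2t$. This set does not depend on the patterns in the other balls.

Take $\vartheta,\vartheta'$ from two different sets, and put $\chi=t^{-1}f^*\cdot\nabla(w-w')$ on $B_l$. This function has compact support, with $|\chi|\le C$ and $\|\nabla\chi\|\le C/t$. On a bump where the patterns differ,
$$\chi=\pm c_1f^*(x_{lj})\cdot(\nabla b_{x_1})\big((x-x_{lj})/t\big)+O(t).$$
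No nonzero directional derivative of $b_{x_1}$ vanishes identically, so $\|\chi\|_{L^2}^2\ge c$. Subtract the two instances of (15), test against $\chi$, and integrate by parts:
$$ct\le\int\chi\,f^*\cdot\nabla(w-w')\le\frac Ct\|u-u'\|_{L^2}+Cc_2t.$$
For small $c_2$, this gives $\|\vartheta-\vartheta'\|_{L^2}\ge c\|u-u'\|_{L^2}\ge ct^2$.

Proposition 1 now selects one pattern on each $B_l$. For the corresponding $f$, every certifying NSCM has $\hat L_m\ge K(\vartheta)\ge h^{-\beta/k}\log^{-C}(1/h)$ or $\hat L_m>h^{-1/k}$. The tanh version of the proposition gives the same with $\beta$ replaced by $1$. Substituting into (14) completes the proof. ∎

**Remark 1.** The loss comes from the certificate. Tanh networks are dense in $C^2(\mathbb B)$ [21], so for every $f\in\mathcal F_\alpha$ some tanh metric satisfies (3) on $\mathbb B$ with $\gamma=\alpha/4$ and its true constant $L_m$. For the hard systems, no choice of tanh weights makes a comparable tolerance visible to SN.

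## VI. Discussion and Concluding Remarks

Spectral normalization reduces the worst-case certified noise power by the factor $\alpha^{\frac{n-1}{k(n+1)}+o(1)}$. More depth, width, or training cannot remove this factor. Splitting the model into $k$ separately normalized branches divides its exponent by $k$, and the resulting certificate is as easy to compute as the original one.

The matching construction uses freely chosen activations and very large networks, so it is a statement about expressivity and gives no training procedure. For tanh we have proved only the upper bound on tolerance, and its exact exponent remains open. Our exponents also concern the certificate of [1] on a bounded design region. Certificates that use more of the weights than their spectral norms, such as those of [5], may obey different laws.
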